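# Ratio-based Conditional Average Treatment Effects with Rare Events and Many Effect Modifiers: Minimax Rates and the Breakdown of Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects on rare events are usually reported as ratios, and the registries used to study them can record more candidate effect modifiers than events. For a log-linear ratio-based conditional average treatment effect (CATE), Yadlowsky et al. proved asymptotic normality of a doubly robust estimator. They assume a fixed number of modifiers, a baseline rate bounded away from zero, and nuisance errors $o_P(n^{-1/4})$. We relax all three restrictions, for an unknown sub-Gaussian covariate law and without sparsity.

Suppose there are $n$ patients, of order $N$ events and $d$ modifiers. Let $\varepsilon_\pi$ be the error of the fitted propensity score and $\varepsilon_\mu$ the relative error of the fitted baseline rate. When $d=o(N)$, the minimax rate for a linear contrast is $N^{-1/2}+\varepsilon_\pi\varepsilon_\mu$. The original Gaussian limit is attainable in this range and in no larger one. When $N^{1+\gamma}\le d\le n$ for a fixed $\gamma>0$, the minimax rate is $\min\{1,\sqrt d/N+\sqrt{d/n}+\varepsilon_\mu\}$. Contrasts therefore remain estimable with far more modifiers than events, but double robustness is lost, even in a randomized trial.

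## 1 Introduction

Tailoring treatment to a patient requires knowing how the treatment effect varies with covariates. Observational databases contain many patients and many covariates. When the outcome is rare, however, the precision of a comparison is limited by the number of events.

For potential outcomes $Y^{(1)},Y^{(0)}$ and covariates $Z\in\mathbb R^d$, Yadlowsky, Pellegrini, Lionetto, Braune and Tian [1] study the model
$$D(Z)=\frac{E[Y^{(1)}\mid Z]}{E[Y^{(0)}\mid Z]}=\exp(\delta_0^\top X),\qquad X=(1,Z^\top)^\top .$$
Their Theorem 1 gives a $\sqrt n$ Gaussian limit for a cross-fitted contrast regression, with $d$ fixed and common events.

We determine how well a contrast $a^\top\delta_0$, $|a|=1$, can be estimated when $d$ grows and the event rate may vanish.

| Number of modifiers | Minimax rate |
|---|---|
| $d=o(N)$ | $N^{-1/2}+\varepsilon_\pi\varepsilon_\mu$ |
| $N^{1+\gamma}\le d\le n$ | $\min\{1,\ \sqrt d/N+\sqrt{d/n}+\varepsilon_\mu\}$ |

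Theorem 1 extends the Gaussian limit and variance estimator of [1] to the whole first range. Theorem 2 attains the second rate. Theorem 3 gives matching lower bounds, with no logarithmic gaps, and shows that $d=o(N)$ is necessary for the limit in Theorem 1.

### 1.1 A motivating example

Consider a hypothetical comparison of two drugs in a database with a million patients, a few hundred serious adverse events, and a few thousand baseline variables. Each variable may modify the rate ratio slightly. This raises three questions.

1. How many modifiers can be included before the usual standard errors become unattainable?
2. Can a coefficient be estimated at all when modifiers outnumber events?
3. Does an accurate propensity score still protect against errors in the baseline rate?

### 1.2 Related Approaches

Doubly robust estimation under a log link goes back to Robins and Rotnitzky [2], and the analysis in [1] uses double machine learning [3]. For fixed $d$, product-rate conditions are standard, and [4] develops doubly robust inference under further conditions. Other orthogonal learners for ratios appear in [5, 6]. The role of the event count as the effective sample size is familiar from logistic regression [7].

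Our minimax formulation, in which only the nuisance fits and their error bounds are supplied, follows [8, 9]. So does the lower bound $\varepsilon_\pi\varepsilon_\mu$. Better remainders are possible when more is known about the learners [10].

With growing dimension, uncorrected estimating equations generally need $d^2=o(n)$ [11, 12]. The jackknife reaches $d$ of order $n^{2/3}$, up to logarithms [12]. For linear projection parameters and bilinear forms, recent results reach $d=o(n/\log^2n)$ [13] and $d\lesssim n/\log^3n$ [14], under different design conditions from ours. Proportional dimensions have been treated for generalized linear models, mainly with Gaussian covariates [15, 16]. The rate $\sqrt d/n$ is known for explained variance when the design covariance is known [17, 18].

Our estimators use the established idea of estimating a high-order expansion by U-statistics [19, 20, 13]. Bonhomme et al. [21] index such corrections by rooted trees, and observe that only leaves and one-child nodes contribute small factors. One of our lower bounds adapts the hidden-direction construction of [22]. The main new ingredients are two bounds for tree expansions of growing order, Lemmas 1 and 2. To our knowledge, the second row of the table has no earlier counterpart for a nonlinear model with an unknown, non-Gaussian design.

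## 2 Method

We observe $n$ independent copies of $G=(Y,R,Z)$, where $R$ is the treatment indicator. Under unconfoundedness the model is
$$E(Y\mid R,Z)=\mu_0(Z)\exp(R\,\delta_0^\top X),\qquad \pi(Z)=P(R=1\mid Z).\tag{1}$$
Let $\rho\in(0,1]$ be the scale of the baseline rate, and put $N=n\rho$.

The law, $d$, $\rho$ and the unit vector $a$ may all depend on $n$. Limits hold along every such sequence with $N\to\infty$, so they are uniform. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L_p$ norms.

**Assumption 1.** For fixed, known constants $\Lambda$ and $q>2$:

- (a) $\|u^\top X\|_p\le\Lambda\sqrt p$ for all unit $u$ and $p\ge1$, $E[XX^\top]\succeq I/\Lambda$, and $|\delta_0|\le\Lambda$;
- (b) $1/\Lambda\le\pi\le1-1/\Lambda$ and $\rho/\Lambda\le\mu_0\le\Lambda\rho$;
- (c) $E[1\{Y\ne0\}+|Y|^q\mid R,Z]\le\Lambda\rho\, e^{\Lambda|\delta_0^\top X|}$;
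- (d) $\operatorname{var}(Y\mid R=0,Z)\ge\rho/\Lambda$.

Thus $\rho$ need only be known up to a constant factor. Split the data into a fixed number $K\ge2$ of nearly equal folds. For each fold, fit $\hat\pi$ and $\hat\mu$ outside it.

**Assumption 2.** There are deterministic $\varepsilon_\pi,\varepsilon_\mu\to0$ such that, with probability tending to one, the fits obey the bounds in Assumption 1(b) and
$$\|\hat\pi-\pi\|_s\le\varepsilon_\pi,\qquad \|\hat\mu-\mu_0\|_s\le\rho\,\varepsilon_\mu .$$
Here $s>2$ is fixed. The value $s=2$ is allowed if $|X|\le\Lambda$.

Constants $c,C$ depend only on $\Lambda,q,s,K$ and, where it appears, $\gamma$.

### 2.1 Effect of the dimension on estimating the CATE

Take a randomized trial with $Z\sim N(0,I_d)$, a constant baseline, and $\delta_0=(\vartheta,v^\top)^\top$. The covariates of treated events have law $N(v,I_d)$, and
$$\vartheta=\log(\text{marginal rate ratio})-|v|^2/2 .$$
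With $N_1$ treated events, the squared sample mean estimates $|v|^2$ with bias $d/N_1$. Deleting its diagonal terms removes the bias and leaves variance $4|v|^2/N_1+2d/\{N_1(N_1-1)\}$.

So bias matters at $d\asymp\sqrt N$, extra variance appears at $d\asymp N$, and consistency survives until $d\asymp N^2$. This calculation relies on knowing that the design is Gaussian and the baseline is constant. The methods below need neither fact.

### 2.2 Training

#### 2.2.1 Corrected Contrast Regression Approach

After division by $\rho$, the estimating function of [1] is $X\psi$, with Jacobian weight $\omega$:
$$\psi=\frac{(1-\pi)RY-D\{\pi(1-R)Y+\mu(R-\pi)\}}{\rho(\pi D+1-\pi)},\qquad \omega=\frac{\mu\pi(1-\pi)D}{\rho(\pi D+1-\pi)} .$$
Let $\psi_0,\omega_0$ be their values at the truth, and define
$$J=E[\omega_0XX^\top],\qquad \phi=J^{-1}X\psi_0,\qquad V=\rho\,E[\phi\phi^\top].$$
Within each fold we proceed as follows.

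**1. Pilots.** Set aside two groups of $n_0=\lceil n\sqrt{d/N}\rceil$ observations. On the first, let $\tilde\delta$ minimize over $|\delta|\le\Lambda$ the average of
$$\rho^{-1}Y\{\log(1-\hat\pi+\hat\pi e^{\delta^\top X})-R\,\delta^\top X\}.\tag{2}$$
Put $\tilde D=e^{\tilde\delta^\top X}$, and let $\hat\omega$ be $\omega$ evaluated at $(\tilde D,\hat\mu,\hat\pi)$. On the second group, let $\hat J$ be the average of $\hat\omega XX^\top$.

**2. Fixed-point form.** Freeze the denominator of $\psi$ at the pilot. Put $U=\hat J^{-1/2}X$ and
$$A=\frac{(1-\hat\pi)RY}{\rho(\hat\pi\tilde D+1-\hat\pi)},\qquad B=\frac{\tilde D\{\hat\pi(1-R)Y+\hat\mu(R-\hat\pi)\}}{\rho(\hat\pi\tilde D+1-\hat\pi)} .$$
For $\theta=\hat J^{1/2}(\delta-\tilde\delta)$, the equation $E[U(A-Be^{U^\top\theta})]=0$ becomes
$$\theta=\Phi(\theta):=\sum_{k\ge0}Ef_k[\theta,\dots,\theta].$$
Here $f_0=(A-B)U$, and for $k\ge1$,
$$f_k[v_1,\dots,v_k]=1\{k=1\}v_1-\frac{BU}{k!}\prod_{l=1}^kU^\top v_l .$$

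**3. Correction.** Divide the rest of the fold into $m=\lceil\log N\rceil$ blocks of equal size $b$, discarding any remainder. Let $T$ be a rooted tree with ordered children and $|T|\le m$ nodes. Assign distinct blocks to its nodes. At a node with $k$ children, place the average of $f_k$ over the assigned block, and evaluate from the leaves to the root. Let $\hat\Phi_T$ be the average of the result over all assignments. The fold estimate is
$$\tilde\delta+\hat J^{-1/2}\sum_{|T|\le m}\hat\Phi_T .$$

Let $\hat\delta$ be the average of the fold estimates. Let $\hat V=(\rho/n)\sum_i\hat\phi_i\hat\phi_i^\top$, where $\hat\phi=\hat J^{-1}X(A-B)$ and the sum runs over the block observations of all folds.

**Theorem 1.** *Under Assumptions 1 and 2, if $d=o(N)$, then*
$$a^\top(\hat\delta-\delta_0)=\frac1n\sum_{i=1}^na^\top\phi(G_i)+o_P(N^{-1/2})+O_P(\varepsilon_\pi\varepsilon_\mu).$$
*The eigenvalues of $V$ lie in $[c,C]$, and $a^\top(\hat V-V)a=o_P(1)$. If also $\varepsilon_\pi\varepsilon_\mu=o(N^{-1/2})$, then*
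$$\frac{\sqrt N\,a^\top(\hat\delta-\delta_0)}{(a^\top\hat Va)^{1/2}}\rightsquigarrow N(0,1).$$

The proof is in Appendix A. Taking $a$ proportional to $(1,z^\top)^\top$ gives an interval for the log ratio of a patient with covariates $z$.

**Remark 1.** The assumptions of [1], with the intercept included in the nonsingularity condition, imply ours with $\rho=1$, $s=2$ and $d$ fixed. In that case $V$ is their asymptotic variance.

**Remark 2.** The trees need not be enumerated. Let $\mathbb P_j$ denote the average over block $j$, and put $v_\emptyset=0$, $e_\emptyset=1$. For nonempty $S\subseteq\{1,\dots,m\}$ define
$$v_S=\sum_{j\in S}\Big(v_{S\setminus j}+\mathbb P_j\big[U\{A1(S=\{j\})-Be_{S\setminus j}(U)\}\big]\Big),\qquad e_S(u)=\sum_{\min S\in S'\subseteq S}(u^\top v_{S'})\,e_{S\setminus S'}(u).$$
Splitting each tree at its root gives $\sum_T\hat\Phi_T=\sum_Sv_S/(m)_{|S|}$, where $(m)_t=m!/(m-t)!$. Since $3^m=O(N^{1.1})$, this takes polynomial time.

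#### 2.2.2 Moment Inversion Approach

When $d\gg N$, we cannot start from a consistent pilot. Instead we estimate one coordinate of an inverse moment map directly. Put
$$\xi=RYX/\rho,\qquad y_0=E\xi,\qquad Q(dx)=E[R\hat\mu/\rho;\,X\in dx],\qquad M_Q(\delta)=\int e^{\delta^\top x}dQ .$$
If $\hat\mu=\mu_0$, then $y_0=\nabla M_Q(\delta_0)$. The measure $Q$ belongs to the class $\mathcal Q$ of measures with mass at most $\Lambda$ that satisfy
$$\int xx^\top dQ\succeq\Lambda^{-3}I,\qquad \int|u^\top x|^pdQ\le\Lambda(\Lambda\sqrt p)^p\quad(|u|=1,\ p\ge1).$$
Split one fold into two halves.

**1. Design.** Fix a $1/2$-net of the unit sphere with at most $5^{d+1}$ points. From the first half, compute median-of-means estimates of $\int\prod_{l\le k}(u_l^\top x)\,dQ$ for all $k\le n$ and all net points $u_l$. Choose $\hat Q\in\mathcal Q$ matching these estimates within $(C_0\sqrt k)^k\sqrt{d/n}$, for a large constant $C_0$. If there is no such measure, report zero. Put $M=M_{\hat Q}$, $F=(\nabla M)^{-1}$ and $\bar y=\nabla M(0)$.

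**2. Continuation.** The Taylor series of $F$ at $\bar y$ need not converge at $y_0$, so we use the classical device of conformal summation. Let $\mathcal U\subset\mathbb C$ be the open $r_1$-neighborhood of $[0,1]$, for a small constant $r_1$ fixed in Appendix B. Let $\chi$ map the unit disc conformally onto $\mathcal U$, with $\chi(0)=0$ and $\chi'(0)>0$. Put
$$\beta=\chi^{-1}(1)\in(0,1),\qquad m=\lceil\log(N/\sqrt d)/\log(1/\beta)\rceil .$$
Let $\mathcal Lg$ be the degree-$m$ Taylor polynomial of $g\circ\chi$ at zero, evaluated at $\beta$. It has the form $\sum_{l\le m}w_lg^{(l)}(0)/l!$ with real weights $w_l$.

**3. Estimation.** Let $\mathbb U_l$ average over distinct indices $i_1,\dots,i_l$ from the second half, and set
$$\check\delta=\sum_{l=1}^m\frac{w_l}{l!}\,\mathbb U_l\,F^{(l)}(\bar y)[\xi_{i_1}-\bar y,\dots,\xi_{i_l}-\bar y].$$

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $d\to\infty$ and*
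$$r_n:=N^{-1/2}+\sqrt d/N+\sqrt{d/n}+\varepsilon_\mu\to0 .$$
*Then $a^\top(\check\delta-\delta_0)=O_P(r_n)$.*

The proof is in Appendix B. The fit $\hat\pi$ is not used. If we clip $a^\top\check\delta$ to $[-\Lambda,\Lambda]$ and report zero when $d\ge N^2$, the error is $O_P(\min\{1,r_n\})$ whether or not $r_n\to0$.

### 2.3 Optimality

Take $\Lambda$ larger than a constant depending on $q$. Let $\mathcal P_n$ contain the laws satisfying (1) and Assumption 1 for which the constant fits $\hat\pi=1/2$ and $\hat\mu=\rho/4$ obey the error bounds of Assumption 2. Let $\vartheta=\log D(0)$ be the intercept. Call $r_n$ a *lower bound* if, for some $c>0$,
$$\liminf_n\ \inf_{\hat\vartheta}\ \sup_{P\in\mathcal P_n}P(|\hat\vartheta-\vartheta|\ge cr_n)\ge1/4 .$$

**Theorem 3.**

- *(a) The rate $N^{-1/2}+\varepsilon_\pi\varepsilon_\mu$ is a lower bound.*
- *(b) If $N^{1+\gamma}\le d\le n$ for a fixed $\gamma>0$, then $\min\{1,\sqrt d/N+\sqrt{d/n}+\varepsilon_\mu\}$ is a lower bound, even when $\varepsilon_\pi=0$.*
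- *(c) Let $\limsup d/N>0$, $\varepsilon_\pi=0$ and $\varepsilon_\mu=N^{-1/2}$. Then no estimator satisfies $\sqrt{N/V_{11}}\,(\hat\vartheta-\vartheta)\rightsquigarrow N(0,1)$ along every sequence of laws in $\mathcal P_n$.*

The proof is in Appendix C. Together, the three theorems establish the table in Section 1.

**Remark 3.** Suppose $n\ge N^{1+\gamma}$ and $d\le n$. Then all unit contrasts are uniformly consistently estimable if and only if $d=o(\min\{n,N^2\})$.

## 3 Discussion

The questions of Section 1.1 have the following answers. The usual standard errors are attainable exactly when the number of events per modifier diverges. Contrasts remain estimable until $d$ reaches $N^2$, provided that patients greatly outnumber modifiers. Once $d\ge N^{1+\gamma}$, errors in the baseline rate and in the covariate law enter at first order, whatever is known about treatment assignment.

Three limitations remain. The minimax rate is not determined in the window $N\lesssim d\le N^{1+o(1)}$. The search for $\hat Q$ is not claimed to be computationally efficient. The results are asymptotic, and we have not studied finite-sample performance.

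## References

1. S. Yadlowsky, F. Pellegrini, F. Lionetto, S. Braune, L. Tian. Estimation and validation of ratio-based conditional average treatment effects using observational data. arXiv:1912.06977.
2. J. Robins, A. Rotnitzky. Comment on "Inference for semiparametric models: some questions and an answer." *Statistica Sinica*, 2001.
3. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
4. O. Dukes, S. Vansteelandt, D. Whitney. On doubly robust inference for double machine learning. arXiv:2107.06124.
5. K. Shinoda, T. Hoshino. Orthogonal series estimation for the ratio of conditional expectation functions. arXiv:2212.13145.
6. J. Ge, I. Díaz. Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.
7. H. Wang. Logistic regression for massive data with rare events. *ICML*, 2020.
8. S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
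9. J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
10. Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
11. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 1988.
12. L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
13. W. Chang, A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
14. N. Liu, C. Li, Y. Gu, L. Liu. Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
15. P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
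16. X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
17. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
18. N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.
19. J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
20. L. Liu, R. Mukherjee, W. Newey, J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
21. S. Bonhomme, K. Jochmans, W. Newey, M. Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
22. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
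23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
25. G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 2019.
26. P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré*, 1987.

## A Appendix: Proof of Theorem 1

We use the Bernstein, contraction and Efron–Stein inequalities [23]. We also use the fact that the sample second-moment matrix of $n$ independent copies of a sub-Gaussian vector in dimension $d\le n$ has operator-norm error $O_P(\sqrt{d/n})$ [24].

For unit vectors $u_l$ and bounded $v$,
$$\Big\|\prod_{l=1}^ku_l^\top X\Big\|_p\le(C\sqrt{pk})^k,\qquad Ee^{|v^\top X|}\le C,\qquad E[e^{-|v^\top X|}XX^\top]\succeq cI.\tag{3}$$
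The first bound is Hölder's inequality, and the second follows by expanding the exponential. The third follows from
$$\{E(u^\top X)^2\}^2\le E[e^{-|v^\top X|}(u^\top X)^2]\,E[e^{|v^\top X|}(u^\top X)^2].$$
Assumption 1 gives
$$ce^{-|\delta_0^\top X|}\le\omega_0\le C,\qquad ce^{-2|\delta_0^\top X|}\le\rho E(\psi_0^2\mid Z)\le Ce^{\Lambda|\delta_0^\top X|}.$$
Hence the eigenvalues of $J$ and $V$ lie in $[c,C]$. Fix a fold and condition on its nuisance fits, on the event in Assumption 2.

### A.1 The pilots

The expression in braces in (2) is a 1-Lipschitz function of $\delta^\top X$ that vanishes at zero. By symmetrization and contraction, the expected uniform deviation of the criterion is at most
$$C\{E(Y^2|X|^2)/(n_0\rho^2)\}^{1/2}\le C\{d/(n_0\rho)\}^{1/2}\to0 .$$
Replacing $\hat\pi$ by $\pi$ changes the population criterion by at most $C\varepsilon_\pi$. After this replacement, its conditional mean at $x=\delta^\top X$ is
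$$(\mu_0/\rho)\{(1-\pi+\pi D)\log(1-\pi+\pi e^x)-\pi Dx\}.$$
The derivative vanishes at $e^x=D$, and the second derivative is at least $ce^{-|x|}$. By (3), the population criterion is strongly convex on the ball, with its minimum at $\delta_0$. Therefore $|\tilde\delta-\delta_0|=o_P(1)$.

Put
$$\Delta=\min\{1,\ |(\tilde\delta-\delta_0)^\top X|+|\hat\pi-\pi|+|\hat\mu-\mu_0|/\rho\},$$
so that $\|\Delta\|_p=o_P(1)$ for each fixed $p$. The quantity $\sigma=\pi D/(\pi D+1-\pi)$ is the logistic function of $\log D+\operatorname{logit}\pi$. Moreover, $\rho\psi=RY-\sigma\{Y+\mu(R-\pi)/\pi\}$ and $\rho\omega=\sigma\mu(1-\pi)$. Consequently,
$$|A-B-\psi_0|\le C(1+|Y|/\rho)\Delta,\qquad |\hat\omega-\omega_0|+|E(B\mid Z)-\omega_0|\le C\Delta.\tag{4}$$
Since $\hat\omega$ is bounded and $d=o(n_0)$, we obtain $\|\hat J-J\|=o_P(1)$.

Condition also on the pilots, and put $\theta_0=\hat J^{1/2}(\delta_0-\tilde\delta)$. By (4) and $E(\psi_0\mid Z)=0$, there is a deterministic $\eta\to0$ such that, outside an event of vanishing probability,
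$$\|\Delta\|_1+\|\hat J-J\|+|\theta_0|+|Ef_0|+\|Ef_1\|\le\eta.\tag{5}$$
We will enlarge $\eta$ finitely many times, keeping $\eta\to0$. Direct calculation gives
$$E(A-Be^{U^\top\theta_0}\mid Z)=\frac{D(\pi-\hat\pi)(\mu_0-\hat\mu)}{\rho(\hat\pi\tilde D+1-\hat\pi)} .$$
Hölder's inequality and (3) then give $|\Phi(\theta_0)-\theta_0|\le C\varepsilon_\pi\varepsilon_\mu$. For bounded $X$ this holds with $s=2$.

### A.2 Truncation and bias

Let $\kappa=1+1\{Y\ne0\}/\rho\le2/\rho$, and define $\|g\|_{*,p}=(E\kappa|g|^p)^{1/p}$. Assumption 1(c) and Cauchy–Schwarz give $\|g(Z)\|_{*,p}\le C\|g(Z)\|_{2p}$. So the upper bounds in (3) hold for $U$ in these norms. Also,
$$|A|+|B|+|\psi_0|\le C\kappa(1+|Y|),\qquad \|1+|Y|\|_{*,q}\le C .$$

Fix $\zeta\in(1/q,1/2)$, put $\tau=N^\zeta$, and multiply $A$ and $B$ by $1\{|Y|\le\tau\}$. This changes the estimators with probability at most $CN\tau^{-q}\to0$. By Cauchy–Schwarz in the weighted norm, it changes $Ef_0$, $Ef_1$ and $\Phi(\theta_0)$ by at most $C\tau^{-q/2}=o(N^{-1/2})$. We use the truncated variables from now on.

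Viewed as a symmetric tensor of order $k+1$,
$$f_k=1\{k=1\}I+\kappa c_kU^{\otimes(k+1)}/k!,\qquad |c_k|\le C\tau,\quad\|c_k\|_{*,q}\le C .$$
Since $(C\sqrt{k+1})^{k+1}/k!$ is bounded in $k$, Hölder's inequality gives, for unit vectors $u_l$,
$$\|Ef_k\|\le C,\qquad E\{f_k[u_0,\dots,u_k]^2\}\le C/\rho.\tag{6}$$

Let $\nu(T)$ count the nodes with at most one child. A tree has more leaves than branching nodes, so $\nu(T)\ge(|T|+1)/2$. There are at most $4^t$ trees with $t$ nodes.

Let $\Phi_T$ be the value of $T$ with the maps $Ef_k$ at its nodes. Independence of the blocks gives $E\hat\Phi_T=\Phi_T$, and (5)–(6) give $|\Phi_T|\le C^{|T|}\eta^{\nu(T)}$. Thus $\theta^*=\sum_T\Phi_T$ converges absolutely, and $|\theta^*|\le C\eta$. Splitting trees at the root shows that $\Phi(\theta^*)=\theta^*$.

By (5)–(6), $\Phi$ is $1/2$-Lipschitz on the ball of radius $C\eta$. Hence $|\theta^*-\theta_0|\le2|\Phi(\theta_0)-\theta_0|$. Trees with more than $m$ nodes contribute at most $(C\sqrt\eta)^m=o(N^{-1/2})$. Therefore
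$$\Big|\sum_{|T|\le m}E\hat\Phi_T-\theta_0\Big|\le C\varepsilon_\pi\varepsilon_\mu+o(N^{-1/2}).\tag{7}$$

### A.3 A moment bound for trees

Fix $r\in(2,q)$, and choose $L\to\infty$ with $L\sqrt{(d+m)/N}\to0$. For $k\le1$, split $f_k$ into two parts:

- the *light* part $1\{k=1\}I+\kappa c_k1\{|c_k|\le L\}U^{\otimes(k+1)}$;
- the remaining *heavy* part.

For $k\ge2$, all of $f_k$ is heavy. A heavy part has the form $\kappa gU^{\otimes(k+1)}/k!$, where $|g|\le C\tau$ and $\|g\|_{*,r}\le C$. When $k\le1$, we also have $\|g\|_{*,r}\le CL^{1-q/r}\to0$.

Consider trees whose nodes are marked light or heavy. One leaf may instead be *pinned* to a deterministic unit vector. That leaf counts toward $|T|$ but not toward $\nu(T)$.

For a set of blocks $S$, define $W_T^S$ recursively. A pinned leaf returns its vector. Otherwise, if the root carries the part $f$ and has subtrees $T_1,\dots,T_k$, put
$$W_T^S=\frac1m\sum_{j\in S}(\mathbb P_jf)[W_{T_1}^{S_j},\dots,W_{T_k}^{S_j}],\qquad S_j=\begin{cases}S,&f\text{ light},\\ S\setminus j,&f\text{ heavy}.\end{cases}$$
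This vector depends only on the blocks in $S$.

**Lemma 1.** *For $|T|=t\le m$ and every $S$, $\ \big\||W_T^S|\big\|_{2m/t}\le C^t\eta^{\nu(T)}$.*

*Proof.* We bound the two kinds of node and then induct.

*Light nodes.* Evaluated at unit vectors, the random term of a light part has $h$th absolute moment at most $(2/\rho)^{h-1}(CLh)^h$. Apply Bernstein's inequality and a union bound over $1/4$-nets of the sphere, and integrate the tail. This gives
$$\Big\|\,\Big\|\frac1m\sum_{j\in S}\mathbb P_jf\Big\|\,\Big\|_{2m}\le\|Ef\|+CL\sqrt{(d+m)/N}\le\eta.\tag{8}$$
Let $\hat\Sigma=m^{-1}\sum_{j\le m}\mathbb P_j[\kappa UU^\top]$. The same argument gives $\big\|\|\hat\Sigma\|\big\|_{2m}\le C$.

*Heavy nodes.* If $\bar H$ is the average of $b$ independent copies of $H\ge0$, then for $h\ge2$,
$$\|\bar H\|_h\le e\,EH+(h/b)^{1-1/h}\|H\|_h.\tag{9}$$
To prove this Rosenthal-type bound, write $E\bar H^h=E[H_1\bar H^{h-1}]$ and use $(x+y)^{h-1}\le ex^{h-1}+(hy)^{h-1}$ with $y=H_1/b$. We obtain
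$$\|\bar H\|_h^h\le e\,EH\,\|\bar H\|_h^{h-1}+(h/b)^{h-1}EH^h,$$
which implies (9).

Take $H=\kappa g^2\Pi^2$, where $\Pi=\prod_{l\le k}(U^\top u_l)/k!$ and the $u_l$ are unit vectors. Hölder's inequality gives $EH\le C\|g\|_{*,r}^2$ and
$$EH^h\le C(C\tau^2/\rho)^{h-1}\|\Pi\|_{*,2hr/(r-2)}^{2h}.$$
Suppose $2\le h\le2m$ and $hk\le2m$. The last norm is then at most $C(C\sqrt m)^k/k!\le Ce^{C\sqrt m}$. Since $b\rho\asymp N/m$, the second term in (9) is at most $C(m^2\tau^2/N)^{1/2}e^{C\sqrt m}$, which tends to zero. Hence
$$\|\mathbb P_jH\|_h^{1/2}\le\begin{cases}\eta,&k\le1,\\ C,&k\ge2.\end{cases}\tag{10}$$

*Induction.* A pinned leaf is immediate. For a light root, use (8) and Hölder's inequality. For a heavy root, Cauchy–Schwarz gives
$$|W_T^S|^2\le\|\hat\Sigma\|\cdot\frac1m\sum_{j\in S}\mathbb P_j\Big[\frac{\kappa g^2}{k!^2}\prod_{l=1}^k(U^\top W_{T_l}^{S\setminus j})^2\Big].$$
If $t=1$, apply Cauchy–Schwarz and (10) with $h=2m$.

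If $t>1$, block $j$ is independent of the vectors $W_{T_l}^{S\setminus j}$. Apply (10) conditionally, with $h=\max\{2,m/(t-1)\}$. This is allowed because $k\le t-1$. The Hölder and Minkowski inequalities give
$$\big\||W_T^S|\big\|_{2m/t}\le C\eta^{1\{k=1\}}\max_j\Big\|\prod_l|W_{T_l}^{S\setminus j}|\Big\|_{2m/(t-1)}.$$
Since $\sum_l|T_l|=t-1$, Hölder's inequality with exponents $2m/|T_l|$ completes the induction. ∎

### A.4 Variance of the correction

Fix $T$ with $2\le t=|T|\le m$, a unit vector $u$, and an observation $i$ in block $j$. The part of $u^\top\hat\Phi_T$ that involves $G_i$ is
$$\Xi_i=\frac{m^{t-1}}{b\,(m)_t}\sum_{v\in T}\Xi_{i,v}.$$
Here $\Xi_{i,v}$ is the contraction with $f_k(G_i)$ at node $v$, summed over injective assignments of blocks other than $j$ to the remaining nodes, and divided by $m^{t-1}$. The prefactor is at most $e^t/(mb)$.

Attach $u$ to the root as a pinned leaf, and delete $v$. If $v$ had $k$ children, this leaves trees $T_0,\dots,T_k$, rooted at the former neighbors of $v$. They have $t$ nodes in total. Each original node keeps its number of children, so $\sum_l\nu(T_l)\ge(t-1)/2$. The contraction is unchanged by this rerooting because the tensors are symmetric.

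Expand the remaining nodes into light and heavy parts, which gives at most $2^t$ markings. For each marking and each $S$ not containing $j$, (6), Lemma 1 and Hölder's inequality give
$$\big\|f_k(G_i)[W_{T_0}^S,\dots,W_{T_k}^S]\big\|_2\le C^t\rho^{-1/2}\eta^{(t-1)/2}.\tag{11}$$

The variable in (11) is $m^{-(t-1)}$ times a sum over assignments into $S$ in which no heavy node shares its block with a descendant. Every injective assignment has this property.

Now include each block other than $j$ in $S$ independently with probability $p$, and average over $S$. The result is a polynomial $\mathcal H(p)$ of degree at most $t-1$. Its coefficient of $p^{t-1}$ is exactly the normalized sum over injective assignments. With $l=t-1$, that coefficient equals
$$\frac{l^l}{l!}\sum_{h=0}^l(-1)^{l-h}\binom lh\mathcal H(h/l).$$
Its $L_2$ norm is therefore at most $(2e)^l$ times the bound in (11). Summing over markings and nodes gives $\|\Xi_i\|_2\le C^t\eta^{(t-1)/2}/(n\sqrt\rho)$.

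By Efron–Stein, $\operatorname{var}(u^\top\hat\Phi_T)\le\sum_iE\Xi_i^2$. Consequently,
$$\operatorname{sd}\Big(\sum_{2\le|T|\le m}u^\top\hat\Phi_T\Big)\le N^{-1/2}\sum_{t\ge2}C^t\eta^{(t-1)/2}=o(N^{-1/2}).\tag{12}$$

### A.5 Conclusion

The one-node tree is the average of $f_0$. By (7) and (12), the error of the fold estimate in direction $a$ is the centered average of $a^\top\hat\phi$, plus $o_P(N^{-1/2})+O(\varepsilon_\pi\varepsilon_\mu)$.

By (4), (5) and Hölder's inequality in the weighted norms, $\rho E\{a^\top(\hat\phi-\phi)\}^2\to0$. We may therefore replace $\hat\phi$ by $\phi$, both in this centered average and in $a^\top\hat Va$. The $o(n)$ observations outside the blocks are negligible in both. Averaging the folds proves the expansion.

Finally, $E|a^\top\phi|^r\le C\rho^{1-r}$, so
$$nE\big|\sqrt{\rho/n}\,a^\top\phi\big|^r\le CN^{1-r/2}\to0 .$$
This Lyapunov condition gives the central limit theorem and the law of large numbers for the squares. ∎

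## B Appendix: Proof of Theorem 2

Condition on $\hat\mu$. The bounds (3) hold, up to constants, for every measure in $\mathcal Q$.

### B.1 The design estimate

For $x\ge1$, the median-of-means estimator of $Ef$ from $n'$ observations has error at most $C\|f\|_2\sqrt{x/n'}$ with probability at least $1-e^{-x}$ [25]. When $x>n'/16$, the estimate zero has this property.

For moments of order $k$, take $x=3k(d+1)$. There are at most $5^{k(d+1)}$ such moments, so all the error bounds hold with probability at least $1-\sum_{k\ge1}e^{-k(d+1)}\to1$. On this event $Q$ is feasible with half the tolerance. There are finitely many constraints, so $\hat Q$ can be selected measurably from a countable family whose constrained moments are dense.

A $k$-linear form has norm at most $2^k$ times its maximum on the net. Thus
$$\Big\|\int x^{\otimes k}d(\hat Q-Q)\Big\|\le(C\sqrt k)^k\sqrt{d/n}.$$
For $k>n$, this follows directly from the definition of $\mathcal Q$. Summing the exponential series gives $|\nabla M(\delta_0)-\nabla M_Q(\delta_0)|\le C\sqrt{d/n}$.

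Also, $y_0-\nabla M_Q(\delta_0)=E[\pi(\mu_0-\hat\mu)DX]/\rho$. Therefore
$$|y_0-\nabla M(\delta_0)|\le C(\sqrt{d/n}+\varepsilon_\mu).\tag{13}$$
Condition on $\hat Q$ from now on.

### B.2 The inverse map

Fix $C_1$. For real $|\delta|\le C_1$, (3) gives $\nabla^2M(\delta)\succeq cI$. The third derivative of $M$ is bounded on bounded complex balls. Hence, for a constant $r_0>0$ and complex $y$ with $|y-\nabla M(\delta)|<r_0$, the map
$$\theta\mapsto\theta-\nabla^2M(\delta)^{-1}\{\nabla M(\delta+\theta)-y\}$$
is a $1/2$-contraction of a small complex ball into itself.

Its fixed point defines a holomorphic local inverse of $\nabla M$, with bounded value and bounded first derivative. For real $y$ it is the unique real inverse, by strict convexity. The local inverses therefore agree on overlaps. So $F$ is holomorphic on the union $\mathcal D$ of these balls of radius $r_0$. By (13), $\delta^*=F(y_0)$ satisfies
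$$|\delta^*-\delta_0|\le C(\sqrt{d/n}+\varepsilon_\mu).\tag{14}$$

Put $y(z)=\bar y+z(y_0-\bar y)$, and define
$$\mathcal B(\delta,\delta')=M(\delta)-M(\delta')-\nabla M(\delta')^\top(\delta-\delta').$$
For $|\delta'|\le\Lambda+1$, convexity and local strong convexity give $\mathcal B(\delta,\delta')\ge c(|\delta-\delta'|-1)$.

For $z\in[0,1]$, the function $M(\delta)-y(z)^\top\delta$ equals, up to a constant,
$$(1-z)\mathcal B(\delta,0)+z\mathcal B(\delta,\delta^*).$$
This is at most $C$ at zero and at least $c(|\delta|-\Lambda-2)$ everywhere. Its minimizer therefore lies in a fixed ball. Choose $C_1$ to be at least the radius of that ball and at least $\Lambda$. Since $|y_0-\bar y|\le C$, a small constant $r_1$ ensures that $y(z)\in\mathcal D$ for all $z\in\mathcal U$.

### B.3 Derivatives of the inverse

We use the Schatten norm $\|\Gamma\|_{(4)}=\|\Gamma\Gamma^*\|_F^{1/2}$. It dominates the operator norm and satisfies $\|H\Gamma\|_{(4)}\le\|H\|\,\|\Gamma\|_{(4)}$. The next lemma shows that joining subtrees costs no power of $d$ in this norm.

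**Lemma 2.** *Let $\delta$ be complex and bounded, and let $\Gamma_1,\dots,\Gamma_k$ be complex matrices with $d+1$ rows. Then*
$$\Gamma=\frac1{k!}\int x\,\{(x^\top\Gamma_1)\otimes\dots\otimes(x^\top\Gamma_k)\}\,e^{\delta^\top x}\,d\hat Q(x)$$
*satisfies $\|\Gamma\|_{(4)}\le C\prod_l\|\Gamma_l\|_{(4)}$, with $C$ independent of $k$.*

*Proof.* Let $H$ be any matrix and $p\ge2$. Integrate first in $x$, and then apply Minkowski's inequality to the sum of squared coordinates of $Hx'$. This gives
$$\|x^\top Hx'\|_{L_p(\hat Q\otimes\hat Q)}\le C\sqrt p\,\big\||Hx'|\big\|_{L_p(\hat Q)}\le Cp\|H\|_F .$$
Put $H_l=\Gamma_l\Gamma_l^*$. For any $H_0$ with $\|H_0\|_F=1$,
$$\sum_{i,j}(H_0)_{ij}(\Gamma\Gamma^*)_{ij}=\frac1{k!^2}\iint e^{\delta^\top x+\bar\delta^\top x'}\prod_{l=0}^k(x^\top H_lx')\,d\hat Q(x)\,d\hat Q(x').$$
Apply Hölder's inequality with exponent $2$ on the exponential and $2(k+1)$ on each other factor. The modulus is at most
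$$\frac{\{C(k+1)\}^{k+1}}{k!^2}\prod_{l=1}^k\|H_l\|_F\le C'\prod_{l=1}^k\|\Gamma_l\|_{(4)}^2 .$$
Taking the supremum over $H_0$ proves the lemma. ∎

Fix $y\in\mathcal D$, and put $\delta=F(y)$ and $H=F'(y)=\nabla^2M(\delta)^{-1}$. For small $h$, the increment $\theta=F(y+h)-F(y)$ solves
$$\theta=Hh-H\sum_{k\ge2}\frac1{k!}\int x(x^\top\theta)^ke^{\delta^\top x}d\hat Q .$$
Compare terms of degree $j$ in $h$. This expresses $F^{(j)}(y)/j!$ as the symmetrization of a sum over ordered rooted trees with $j$ leaves and no one-child nodes. Each leaf carries $H$. Each internal node applies the operation in Lemma 2, followed by $-H$.

Such trees have at most $2j-1$ nodes, so there are at most $16^j$ of them. Since $\|H\|_{(4)}\le Cd^{1/4}$, each tree gives a matrix $\Gamma$ with
$$|a^\top\Gamma|\le\|\Gamma\|_{(4)}\le C^jd^{j/4}.$$
Symmetrization does not increase the Frobenius norm. Therefore, on $\mathcal D$,
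$$|a^\top F'(y)|\le C,\qquad \|a^\top F^{(j)}(y)/j!\|_F\le C^jd^{j/4}.\tag{15}$$

### B.4 Bias and variance

Let $g$ be holomorphic on $\mathcal U$, with values in a finite-dimensional normed space. Cauchy's estimates for $g\circ\chi$ give
$$\|\mathcal Lg\|\le C\sup_{\mathcal U}\|g\|,\qquad\|\mathcal Lg-g(1)\|\le C\beta^m\sup_{\mathcal U}\|g\|.\tag{16}$$
Define the polynomial $p(y)=\mathcal L\{z\mapsto F(\bar y+z(y-\bar y))\}$. Since $F(\bar y)=0$, we have $E\check\delta=p(y_0)$. By (16),
$$|p(y_0)-\delta^*|\le C\beta^m\le C\sqrt d/N .\tag{17}$$
Also, $p^{(j)}(y_0)=\mathcal L\{z\mapsto z^jF^{(j)}(y(z))\}$. By (16), the bounds (15) hold for $p^{(j)}(y_0)$, with a larger $C$.

Writing $\xi_i-\bar y=(\xi_i-y_0)+(y_0-\bar y)$ gives the Hoeffding decomposition
$$\check\delta=p(y_0)+\sum_{j=1}^m\frac1{j!}\,\mathbb U_j\,p^{(j)}(y_0)[\xi_{i_1}-y_0,\dots,\xi_{i_j}-y_0].$$
Terms indexed by different sets of observations are orthogonal. Assumption 1(c) gives $\|\operatorname{cov}\xi\|\le C/\rho$. With $n'\asymp n$ observations in the second half,
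$$\operatorname{var}(a^\top\check\delta)\le\sum_{j=1}^m\binom{n'}j^{-1}\Big(\frac C\rho\Big)^j\Big\|\frac{a^\top p^{(j)}(y_0)}{j!}\Big\|_F^2\le\frac CN+\sum_{j=2}^m\Big(\frac{Cj\sqrt d}N\Big)^j.$$
Our choice of $m$ gives $m\sqrt d/N\to0$. Successive terms in the last sum therefore eventually decrease by a factor of at least two, and the variance is at most $C/N+Cd/N^2$. Combining this with (14) and (17) proves the theorem. ∎

## C Appendix: Proof of Theorem 3

Put $\rho_0=\rho/4$. Unless stated otherwise, $Z\sim N(0,I_d)$ and $R$ is an independent fair coin. The outcome is Bernoulli when its prescribed mean is at most one, and Poisson otherwise. All laws below satisfy Assumption 1 for large $n$.

We use the standard testing bound. If two mixtures are within total variation $1/2$ and their intercepts differ by $g$, then every estimator errs by at least $g/2$ with probability at least $1/4$ under some component law. It suffices to treat each term of a rate separately.

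### C.1 The terms $N^{-1/2}$ and $\sqrt d/N$

Let $P_0$ have mean $\rho_0$ in both arms, and put $N_0=n\rho_0/(1-\rho_0)\asymp N$. Draw $v$ uniformly from $\{\pm\tau/\sqrt d\}^d$, where $\tau^2=w\sqrt d/N_0\le1$ and $w$ is bounded. For nonnegative $u_0,u_1=O(N^{-1/2})$, let the alternative have mean $\rho_0\lambda$, where
$$\lambda=1+u_0\ \text{ if }R=0,\qquad \lambda=(1-u_1)e^{v^\top Z-\tau^2/2}\ \text{ if }R=1 .$$
Its intercept is $\log\{(1-u_1)/(1+u_0)\}-\tau^2/2$.

We use this construction only when $\tau^2=O(N^{-1/2})$ or $\rho\le N^{-\gamma}$. In either case, Gaussian tails give $nE[\rho_0\lambda;\,\rho_0\lambda>1]\to0$. At a cost of $o(1)$ in variation norm for the whole sample, we may therefore replace the alternative by the signed measure with $P_0$-density
$$1+(\lambda-1)(Y-\rho_0)/(1-\rho_0).$$
Let $x=v^\top v'$ for independent draws $v,v'$. The second moment of the mixture density is
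$$\mathcal M=E\Big[1+\frac{N_0}{2n}\{u_0^2+u_1^2+(1-u_1)^2(e^x-1)\}\Big]^n .$$
We have $N_0x=wS$, where $S$ is a normalized sum of independent signs, so $Ee^{tS}\le e^{t^2/2}$. Since $|x|\le1$, we also have $e^x-1\le x+x^2$. The term $N_0x^2$ is at most $w|S|$ and tends to zero in probability. Uniform integrability gives
$$\mathcal M\le\exp\{N_0(u_0^2+u_1^2)/2+w^2/8\}+o(1).\tag{18}$$
The total variation distance from $P_0^n$ is at most $\frac12\sqrt{\mathcal M-1}+o(1)$.

Taking $u_0=w=0$ and $u_1=cN^{-1/2}$ gives the lower bound $N^{-1/2}$. In case (b), $\rho=N/n\le N^{-\gamma}$. Taking $u_0=u_1=0$ and $w=c\min\{1,N/\sqrt d\}$ then gives the lower bound $\min\{1,\sqrt d/N\}$.

### C.2 Part (c)

Pass to a subsequence, and let $v$ use only $d'\le d$ coordinates, where $d'/N_0\to b\in(0,\infty)$. Apply the preceding construction with $u_0=u_1=N_0^{-1/2}$ and $w=2\sqrt b$. These laws belong to $\mathcal P_n$. With $h=1+b/2$, their intercepts satisfy $\sqrt{N_0}\,\vartheta/2\to-h$, and (18) gives $\limsup\mathcal M\le e^h$.

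Under $P_0$, the first coordinate of $\phi$ is $2(2R-1)(Y-\rho_0)/\rho_0$, so $V_{11}/N=4/N_0$. Under the alternatives, $|\delta_0|\to0$ and $\mu_0/\rho_0\to1$. By Hölder's inequality, $J$ and $\rho E[\psi_0^2XX^\top]$ then differ from their null values by $o(1)$ in operator norm. So $V_{11}/N\sim4/N_0$ uniformly.

An estimator as in (c) would make $\sqrt{N_0}\,\hat\vartheta/2$ converge to $N(0,1)$ under $P_0$ and to $N(-h,1)$ under the mixture. Cauchy–Schwarz would then give, for every bounded continuous $g$,
$$(E_{N(-h,1)}g)^2\le e^hE_{N(0,1)}g^2 .$$
Letting $g$ increase to the Gaussian likelihood ratio gives $e^{h^2}\le e^h$. This contradicts $h>1$.

### C.3 The term $\varepsilon_\pi\varepsilon_\mu$

Partition $\mathbb R^d$ into $n^3$ cells of equal probability, and attach an independent random sign $\varsigma$ to each cell. Take
$$\pi=1/2+\varepsilon_\pi\varsigma(Z),\qquad \mu_0=\rho_0\{1+\varepsilon_\mu\varsigma(Z)\},\qquad \delta_0=0 .$$
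With probability tending to one, the observations lie in distinct cells. On that event, the mixture coincides with the law having $\pi=1/2$ and constant arm means $\rho_0\{1+2(2R-1)\varepsilon_\pi\varepsilon_\mu\}$. This law belongs to $\mathcal P_n$ and has intercept at least $4\varepsilon_\pi\varepsilon_\mu$. This completes (a).

### C.4 The terms $\varepsilon_\mu$ and $\sqrt{d/n}$

By C.1 we may assume $d\le N^2$. Fix $k=\lceil32/\gamma\rceil$, and let $\zeta\sim N(0,1)$.

**Construction.** The functions $u^j$ and $u^je^u$, for $0\le j\le k$, are linearly independent. Their Gaussian integrals against a bounded function can therefore be prescribed arbitrarily. After rescaling, we obtain $h$ with $|h|\le1$ and a constant $c_k\in(0,1]$ such that
$$E[h(\zeta)\zeta^j]=0,\qquad E[\{h(\zeta)-c_k\}e^\zeta\zeta^j]=0,\qquad0\le j\le k.\tag{19}$$
Let $v$ be uniform on the unit sphere, and put $u=v^\top Z$. The null has $\mu_0=\rho_0$ and $D=e^u$. There are two alternatives, both with $D=e^u/(1+c_k\epsilon)$:

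- **(I)** $\epsilon=\varepsilon_\mu$ and $\mu_0=\rho_0\{1+\epsilon h(u)\}$;
- **(II)** $\epsilon=\frac14\sqrt{d/n}$ and $\mu_0=\rho_0$, with $Z$ having density $1+\epsilon h(u)$ relative to $N(0,I_d)$.

Each changes the intercept by at least $c\epsilon$. It remains to show that each mixture is within $o(1)$ of the null mixture in total variation.

**Thinning.** Put
$$\lambda_R^0(u)=e^{Ru},\qquad\lambda_R^1(u)=\{1+\epsilon h(u)\}\{e^u/(1+c_k\epsilon)\}^R .$$
Let $L=N^{\gamma/2}$ and $p=\rho_0L\to0$. Independently declare each patient a *candidate* with probability $p$.

- A candidate has Gaussian $Z$ and a Bernoulli outcome with mean $\min\{1,\lambda_R^i(u)/L\}$. Here $i=0$ under the null and $i=1$ under either alternative.
- A noncandidate has $Y=0$. Its $Z$ is Gaussian, except under (II), where its relative density is $1+\epsilon'h(u)$ with $\epsilon'=\epsilon/(1-p)$.

This reproduces the law of $(Z,R)$ exactly, and the conditional law of $Y$ wherever $\lambda_R^i\le L$. The total variation error for the sample is at most $CN\,E[e^\zeta;\,2e^\zeta>L]\to0$.

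With probability tending to one there are at most $n'=\lceil NL\rceil$ candidates. Revealing who they are and adding observations can only increase the distance. We may therefore compare samples with $n'$ candidates and $n$ noncandidates. Put $\alpha=(n'/d)^{1/4}=O(N^{-\gamma/8})$, so that $\alpha^{(k+1)/2}=o(N^{-2})$.

**The noncandidates.** Only (II) needs an argument. Given the candidates' $(Z,R)$, the marginal probability of their observed binary outcome vector is at least $4^{-n'}$, except with probability $2^{-n'}$. On that event, the posterior density of $v$ relative to the uniform law is at most $4^{n'}$.

Let $x=v^\top v'$ for two independent posterior draws. By (19), the Hermite expansion of $h$ starts above degree $k$. Hence $|E\,h(v^\top Z)h(v'^\top Z)|\le|x|^{k+1}$ for Gaussian $Z$. Since $n\epsilon'^2\le d/8$, the conditional chi-square divergence of the noncandidates from the Gaussian law is at most
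$$Ee^{d|x|^{k+1}/8}-1\le\big(e^{d\alpha^{k+1}}-1\big)+4^{n'}e^{-d\alpha^2/8}E_{\rm unif}\,e^{dx^2/4}.$$
Here we split according to whether $|x|\le\alpha$. The last expectation is at most $\sqrt2$, because the even moments of $\sqrt d\,x$ under the uniform law are bounded by those of $\zeta$. Also, $d\alpha^2=\sqrt{n'd}\gg n'$. The bound therefore tends to zero, and we may replace the noncandidates by independent Gaussian ones.

**The candidates.** Condition on their treatments and their $n'\times d$ covariate matrix $W$. These have the same law under all hypotheses. With probability tending to one, $\|WW^\top/d-I\|\le\alpha/2$, since this norm is $O_P(\alpha^2)$.

Diaconis and Freedman [26] show that, for $n'\le d-4$, the first $n'$ coordinates of $\sqrt d\,v$ are within $2(n'+3)/(d-n'-3)$ of $N(0,I_{n'})$ in total variation. By rotation invariance, we may replace $Wv$ by a $N(0,WW^\top/d)$ vector at cost $o(1)$. Write this vector as
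$$\sqrt\alpha\,g+\sqrt{1-\alpha}\,g',$$
where $g'\sim N(0,I_{n'})$ is independent of the centered Gaussian vector $g$, and each $g_j$ has variance in $[1/2,3/2]$. Given $g$, the outcomes are independent Bernoulli variables.

By (19), $f_R=\lambda_R^1-\lambda_R^0$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$. Its $L_2$ norm is bounded. The operator
$$\mathcal Tf(x)=Ef(\sqrt\alpha\,x+\sqrt{1-\alpha}\,\zeta)$$
multiplies the Hermite component of degree $l$ by $\alpha^{l/2}$. Hence $\|\mathcal Tf_R(\zeta)\|_2\le C\alpha^{(k+1)/2}$. The density of $g_j$ relative to $N(0,1)$ is bounded in $L_2$, so $E|\mathcal Tf_R(g_j)|\le C\alpha^{(k+1)/2}$.

Coupling the Bernoulli outcomes one at a time bounds the total variation distance by
$$Cn'\alpha^{(k+1)/2}+o(1)\to0 .$$
The $o(1)$ term accounts for truncation at $L$, again by Gaussian tails. This proves (b) and completes the proof. ∎
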